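\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}[Lemma]{Proposition}
\newtheorem{Corollary}[Lemma]{Corollary}
\newcommand{\ent}{\mathrm{ent}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\Names}{\mathbf{Names}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\smallskip\noindent{\bf #1}\ }
\newcommand{\qed}{\ \ \rule{1ex}{1ex}}
\begin{document}

\title{Maximal Entropy of Sparse Graphs With Similar Vertex-Names}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose the $N$ vertices of a sparse graph have distinct names of length $O(\log N)$, and adjacent names are required to be similar. How large can the entropy be? For bounded degrees and any notion of similarity, we show that the answer is given to within $O(N\log\log N)$ by optimizing over the distribution of the two names on one edge. We then take similarity in Hamming distance, with names longer than necessary by a factor $\beta>1$. In the parameter range of the Hamming model of Aldous and Ross, we find the largest entropy rate compatible with any given joint distribution of the degrees at the ends of an edge. Their model never attains it, and a hypercontractive inequality tells exactly which edges gain from non-uniform names. For binary names and bounded degrees the rate is explicit, and in one phase the set of names has entropy rate zero. We also show that a uniform regular graph with sufficiently long similar names consists almost entirely of cliques.
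\end{abstract}

{\em Short title:} Maximal Entropy With Similar Names

\section{Introduction}

Aldous and Ross \cite{AR} proposed the following setting for the study of graph compression. There are $N$ vertices and $O(N)$ edges. The vertices have distinct {\em names}, which are strings of length $L\sim\beta\log_A N$ from an alphabet $\bA$ of fixed size $A\ge2$. A model $(\GG_N)$ of such graphs has {\em entropy rate} $c$ if $\ent(\GG_N)/(N\log N)\to c$.

One of their examples expresses the idea that neighbors have similar names. Choose $N$ names uniformly, and then place edges independently, with mean degree $\alpha$, between names at Hamming distance at most $dL$. Let $A^{-(\Lambda+o(1))L}$ be the chance that two random names are this close, and assume $\beta\Lambda<1$. By \cite[Section 4.4]{AR}, this {\em Hamming model} has rate
\begin{equation}\label{AR}
\beta-1+\tfrac{\alpha}{2}(1-\beta\Lambda).
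\end{equation}
Each of the two stages is as random as it can be. So one might expect (\ref{AR}) to be the largest rate possible for a graph with these degrees and with edges this short. We ask whether that is so, and if not, what the largest rate is when names and edges may depend on each other arbitrarily.

For $\beta>1$ and $\beta\Lambda<1$ the answer is as follows. In (\ref{AR}) every edge contributes $1-\beta\Lambda$. In the maximal rate, an edge whose ends have degrees $k$ and $l$ contributes an amount $g(k,l)\ge1-\beta\Lambda$, given by a finite-dimensional optimization. The inequality is strict once $(k-1)(l-1)$ is large, and so the Hamming model is never maximal.

Section~\ref{sec:remarks} discusses the question and earlier work, and Section~\ref{sec:back} lists the standard tools. Section~\ref{sec:rates} contains the main results. It begins with a formula, for bounded degrees, that applies to every notion of similarity, and it continues with the Hamming case. The two bounds behind these results are proved in Section~\ref{sec:proofs}. Section~\ref{sec:cliques} treats regular graphs with very long names, which behave quite differently, and Section~\ref{sec:open} gives open problems.

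\section{Remarks on compression without a model}\label{sec:remarks}

An entropy rate tells us how well we can compress data drawn from a known distribution. For a real network we are more likely to know only that degrees are small and that linked names resemble each other. The best code length we can then guarantee is the logarithm of the number of graphs with those properties. This is also the largest entropy of a model having them.

The maximizing distribution is uniform, and in it neither the names nor the edges come first. Tractable models with such mutual influence were asked for in \cite[Section 4.7]{AR}. Here the influence is easy to describe. Crowding the names together reduces the number of possible name sets, but it gives each edge more places to go. The loss is paid once per vertex and the gain is collected once per edge, so crowding is worthwhile for vertices of high degree.

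\subsection{Remarks on the set-up}

Let $\Omega$ be a set of $M$ possible names, where $N\le M\le N^B$ for a fixed $B$. Declare some unordered pairs of distinct names to be {\em similar}. A graph is {\em admissible} if its vertex set, written $\Names$, is an $N$-element subset of $\Omega$ and each edge joins similar names. Similarity might mean small Hamming or edit distance, or a long common prefix. Since we assume nothing about it, counting admissible graphs means counting the $N$-vertex subgraphs of an arbitrary graph of polynomial size.

\subsection{Related work}

When vertices carry marks from a fixed finite set, the marks affect the entropy only at order $N$. That setting has a well-developed theory of counting \cite{BC} and of universal compression \cite{DA}. The expression $\ent(X)-\frac\Delta2I(X;Y)$ in our formula (\ref{general}) is familiar there as the Bethe entropy, the exponent of the expected number of colorings of a random $\Delta$-regular graph with given edge statistics; see \cite{BS,Bowen}. It is derived by summing over empirical edge distributions. With distinct names the empirical edge distribution determines all the edges, so that method gives no bound.

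We instead condition on a few random vertices to make the others nearly pairwise independent. This device is due to Montanari \cite{Mon} and to Raghavendra and Tan \cite{RT}. The closest use we know is that of Kozma and Samotij \cite{KoS}, who combine it with an estimate for rare events to justify mean-field formulas for lower tails. Our difficulty is that adjacent pairs are only a fraction $O(1/N)$ of all pairs, and they can remain strongly dependent. We show that this dependence matters only for edges that are nearly determined by the names, and such edges carry little entropy.

The largest number of close pairs within a set of strings of given size was found, to exponential order, by Kirshner and Samorodnitsky \cite{KS} for $A=2$ and by Yu, Anantharam and Chen \cite{YAC} in general. Those results describe the best single name set, whereas we must sum over all name sets under degree constraints. Lemma~\ref{letter} adapts the argument of \cite{YAC}, and the claim in the appendix is an entropy version of \cite[Theorem 1.6]{KS}.

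Section~\ref{sec:cliques} relies on an inequality of Sah, Sawhney, Stoner and Zhao \cite{SSSZ}. Van der Hoorn, Lippner and Mossel \cite{HLM} found a comparable break-up into cliques for regular graphs conditioned to have many triangles.

\section{Some technical background}\label{sec:back}

We use the basic properties of entropy, mutual information $I$ and relative entropy $\KL$ found in \cite{CT}. Unlike \cite{AR}, we write $\ent(X|Y)$ for the averaged conditional entropy. Write $\EE(p)$ for the Bernoulli($p$) entropy. A mixture of $r$ distributions has entropy at most $\log r$ plus the weighted mean of their entropies. {\em Gibbs' inequality} says that for $f\ge0$
\begin{equation}\label{gibbs}
\ent(X)+\Ex\log f(X)\le\log\sum_x f(x),
\end{equation}
with equality when the law of $X$ is proportional to $f$. {\em Fano's inequality} says that if two letters $X,Y$ differ with probability $\delta$, then $\ent(X|Y)\le\EE(\delta)+\delta\log(A-1)$. This bound is concave in $\delta$ and increasing on $[0,1-1/A]$.

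Call a sequence of random variables {\em flat with exponent $r$} if they take at most $A^{(r+o(1))L}$ values, each with probability at most $A^{-(r+o(1))L}$. The entropy to base $A$ is then $(r+o(1))L$. Also, with probability tending to $1$, the observed value has probability $A^{-(r+o(1))L}$.

Finally we need Chernoff's bound, and Vizing's theorem that the edges of a simple graph of maximum degree $D$ can be partitioned into $D+1$ matchings.

\section{Maximal entropy rates}\label{sec:rates}

\subsection{Arbitrary similarity, bounded degrees}\label{sec:general}

\head{Model.} Fix $\Delta\ge1$ and take any similarity relation. Let $\GG_N$ be uniform on the admissible graphs of maximum degree at most $\Delta$.

\head{Entropy formula.}
\begin{equation}\label{general}
\begin{split}
\ent(\GG_N)=N\log\tfrac MN
&+\max\ m\Big[\tfrac\Delta2\big(\log N-I(X;Y)\big)-\big(\log M-\ent(X)\big)\Big]\\
&+O(N\log\log N).
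\end{split}
\end{equation}
The maximum is over real $m\in[0,N]$ and exchangeable random pairs $(X,Y)$ of similar names with $m\Pr(X=x)\le1$ for all $x$. It is $0$ if no names are similar. Here and in the next two propositions, implied constants depend only on $B$ and $\Delta$.

\smallskip
We prove a version that keeps track of degrees. A {\em plan} specifies, for $1\le k,l\le\Delta$, a number $e_{kl}=e_{lk}\ge0$ and (if $e_{kl}>0$) a random pair $(X_{kl},Y_{kl})$ of similar names. We require that $(X_{lk},Y_{lk})$ have the law of $(Y_{kl},X_{kl})$, and that
\begin{equation}\label{cap}
m:=\sum_{k,l}\frac{e_{kl}}k\le N,\qquad
\sum_{k,l}\frac{e_{kl}}k\,\Pr(X_{kl}=x)\le1\quad\mbox{for all }x.
\end{equation}
One should picture $e_{kl}/k$ vertices of degree $k$, named like $X_{kl}$, whose neighbors have degree $l$. The values of the plan for names and for edges are
\begin{align*}
V&=N\log\tfrac MN-\sum_{k,l}\frac{e_{kl}}k\big(\log M-\ent(X_{kl})\big),\\
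W&=\tfrac12\sum_{k,l}e_{kl}\big(\log N-I(X_{kl};Y_{kl})\big).
\end{align*}

\begin{Proposition}\label{upper}
Let $\GG$ be any random admissible graph in which each vertex has a type in $\{1,\dots,\Delta\}$, at least as large as its degree. Let $E_{kl}$ count ordered adjacent pairs with types $(k,l)$. Then there is a random plan with $\Ex e_{kl}\le\Ex E_{kl}$ and
\[
\ent(\Names)\le\Ex V+O(N),\qquad \ent(\GG|\Names)\le\Ex W+O(N\log\log N).
\]
\end{Proposition}

For the converse, put $T=(\ln N)^4$ and
\[
q_{kl}(x,y)=\frac{kl}{e_{kl}}\cdot\frac{\Pr(X_{kl}=x,Y_{kl}=y)}{\Pr(X_{kl}=x)\Pr(Y_{kl}=y)}.
\]
Let $D_{kl}$ count the ordered adjacent pairs with {\em degrees} $(k,l)$ in a graph.

\begin{Proposition}\label{lower}
For every plan there is a random admissible graph with maximum degree at most $\Delta$ and entropy at least $V+W-O(N\log\log N)$. If a sequence of plans satisfies
\begin{equation}\label{spread}
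\sum_{k,l}e_{kl}\,\Pr\big(q_{kl}(X_{kl},Y_{kl})>1/T\big)=o(N),
\end{equation}
then these graphs also satisfy $\Ex D_{kl}=e_{kl}+o(N)$.
\end{Proposition}

The proofs are in Section~\ref{sec:proofs}. To deduce (\ref{general}), give every vertex type $\Delta$. In Proposition~\ref{upper} only $e_{\Delta\Delta}=\Delta m$ can then be non-zero, and $V+W-N\log\frac MN$ is the quantity maximized in (\ref{general}). This gives the upper bound. Proposition~\ref{lower} gives the lower bound, because the uniform distribution has the largest entropy.

\subsection{Hamming similarity, given degree statistics}\label{sec:profile}

From now on, except in Section~\ref{sec:proofs}, logarithms are to base $A$ and $\Omega=\bA^L$ with $L\sim\beta\log N$. Distinct names are similar if their Hamming distance is at most $dL$. We always assume
\[
\beta>1,\qquad 0<d<1-1/A .
\]

To a law $Q$ of a pair of letters $(X,Y)$ attach the vector
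\[
(s,t,i,\delta)=\big(\ent(X),\ \ent(Y),\ I(X;Y),\ \Pr(X\ne Y)\big).
\]
Let $\CC$ be the compact set of convex combinations of these vectors that have $\delta\le d$. Let $Q_d$ be the law that spreads mass $1-d$ evenly over equal pairs and mass $d$ evenly over unequal pairs. Its vector is $(1,1,\Lambda,d)$, where $\Lambda=1-\EE(d)-d\log(A-1)$ is the constant in (\ref{AR}). Fano's inequality gives
\begin{equation}\label{fano}
s-i\le1-\Lambda\quad\mbox{and}\quad t-i\le1-\Lambda\qquad\mbox{on }\CC.
\end{equation}
Define
\begin{equation}\label{g}
g(k,l)=1-\beta\min\Big\{i+\frac{1-s}k+\frac{1-t}l:\ (s,t,i,\delta)\in\CC,\ \ s,t\ge\frac1\beta\Big\}.
\end{equation}
Then $g$ is symmetric and $1-\beta\Lambda\le g\le1$.

\head{Models.} A {\em degree profile} is a symmetric summable array $J(k,l)\ge0$, $k,l\ge1$, with $\sum J(k,l)/k\le1$. We consider all sequences of random admissible graphs that have profile $J$, meaning that
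\[
\sum_{k,l}\big|N^{-1}\Ex D_{kl}-J(k,l)\big|\to0 .
\]
The limiting mean degree is $\sum J(k,l)$. Degrees need not be bounded.

\head{Entropy rate formula.} Every such model has $\limsup\ent(\GG_N)/(N\log N)\le c(J)$, where
\begin{equation}\label{cJ}
c(J)=\beta-1+\tfrac12\sum_{k,l}J(k,l)\,g(k,l)^+ .
\end{equation}
If $g>0$ on the support of $J$, then some such model has entropy rate $c(J)$. In particular, when $\beta\Lambda<1$ the maximal rate is $c(J)$ for every $J$.

\smallskip
The following lemma passes between names and letters.

\begin{Lemma}\label{letter}
(a) For any random pair $(X,Y)$ of similar names, some point of $\CC$ has $Ls\ge\ent(X)$, $Lt\ge\ent(Y)$ and $Li\le I(X;Y)$.\\
(b) For any point of $\CC$ with $0<\delta<d$ there are random pairs of similar names such that $X$, $Y$ and $(X,Y)$ are flat with exponents $s$, $t$ and $s+t-i$.
\end{Lemma}

\head{Proof.} (a) Write $Ls_0,Lt_0,Li_0$ for $\ent(X),\ent(Y),I(X;Y)$. At each position take the conditional law of the two letters given all earlier letters of both names. Averaging the attached vectors gives $(s',t',i',\delta')\in\CC$. By the chain rule,
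\[
s'\le s_0,\qquad t'\le t_0,\qquad s'+t'-i'=s_0+t_0-i_0 .
\]
Move a fraction $\eta$ of the way from this point to $(1,1,\Lambda,d)$, taking the least $\eta$ for which $s\ge s_0$ and $t\ge t_0$. One of these is then an equality, say $s=s_0$. By (\ref{fano}),
\[
i-i'=\eta(\Lambda-i')\le\eta(1-s')=s_0-s'\le i_0-i' .
\]

(b) Write the point as a finite convex combination of vectors of laws $Q$. Assign these laws to the $L$ positions in the corresponding proportions, and sample positions independently. By the law of large numbers, with probability tending to $1$ the names are similar and the observed values of $X$, $Y$ and $(X,Y)$ have probabilities with the stated exponents. Condition on this event. \qed

\head{Proof of the formula.} By symmetry, any plan satisfies
\begin{equation}\label{bracket}
\begin{split}
&V+W=N\log\tfrac MN\\
&\quad+\tfrac12\sum_{k,l}e_{kl}\Big[\log N-I(X_{kl};Y_{kl})-\frac{L-\ent(X_{kl})}k-\frac{L-\ent(Y_{kl})}l\Big].
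\end{split}
\end{equation}
Terms with $e_{kl}<N/\log N$ contribute at most $O(N)$. For the others, (\ref{cap}) shows that both entropies are at least $\log(e_{kl}/\Delta)\ge(1-o(1))\log N$. By Lemma~\ref{letter}(a) and compactness of $\CC$, the bracket is then at most $(g(k,l)+o(1))\log N$. So, uniformly over plans,
\begin{equation}\label{planbound}
\frac{V+W}{N\log N}\le\beta-1+\frac1{2N}\sum_{k,l}e_{kl}\,g(k,l)^++o(1).
\end{equation}

Given a model with profile $J$, fix $\Delta$ and delete the edges at vertices of degree above $\Delta$. Listing these edges shows that their entropy given $\Names$ is at most
\[
\Big(\sum_{\max(k,l)>\Delta}J(k,l)+o(1)\Big)N\log N .
\]
Let the type of a vertex be its original degree if that lies in $[1,\Delta]$, and $1$ otherwise. Apply Proposition~\ref{upper} and (\ref{planbound}) to the remaining graph, and let $\Delta\to\infty$. This proves the upper bound.

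For attainment, first suppose $J$ has finite support, and set $e_{kl}=NJ(k,l)$. For each $k\le l$ in the support take a minimizer in (\ref{g}). When $k=l$ we may take $s=t$, by symmetry and convexity. Since $g(k,l)>0$ we have $\beta i<1$. Move slightly towards $(1,1,1,0)\in\CC$, so that $s,t>1/\beta>i$ and $\delta<d$. Then $\delta>0$, because $\delta=0$ would force $i=s$.

Take $(X_{kl},Y_{kl})$ from Lemma~\ref{letter}(b). When $k=l$, swap the two names with probability $1/2$, which preserves flatness. Each name has probability $o(1/N)$, so (\ref{cap}) holds. With probability tending to $1$ we have $q_{kl}=N^{\beta i-1+o(1)}$, so (\ref{spread}) holds. By Proposition~\ref{lower} and (\ref{bracket}) we obtain models with profile $J$ and rates arbitrarily near $c(J)$. A diagonal argument, which for general $J$ also runs over finite truncations, gives rate exactly $c(J)$. \qed

\subsection{When are uniform names best?}

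Put $\theta=1-dA/(A-1)$, the second eigenvalue of the channel defined by $Q_d$.

\begin{Proposition}\label{hyper}
We have $g(k,l)=1-\beta\Lambda$ if and only if every law $Q$ on $\bA^2$ satisfies
\begin{equation}\label{hc}
\KL(Q\|Q_d)\ge(1-\tfrac1k)(1-s)+(1-\tfrac1l)(1-t),
\end{equation}
where $s,t$ are its marginal entropies. This condition holds if $\min(k,l)=1$, and it fails if $(k-1)(l-1)\theta^2>1$. For $A=2$ it holds exactly when $(k-1)(l-1)\theta^2\le1$.
\end{Proposition}

Inequality (\ref{hc}) is the entropy form of hypercontractivity \cite{AG,Nair}. It does not involve $\beta$.

\head{Proof.} Let $R(Q)$ be the left side of (\ref{hc}) minus the right side. Expanding $\KL(Q\|Q_d)$ gives
\[
i+\frac{1-s}k+\frac{1-t}l=\Lambda+R(Q)+(d-\delta)\log\frac{(1-d)(A-1)}d,
\]
and the logarithm is positive. If $R\ge0$, averaging shows that the minimum in (\ref{g}) is $\Lambda$. If $R(Q)<0$, combine the vectors of $Q$ and $Q_{d'}$ with weights $\eta$ and $1-\eta$, choosing $d'=d+O(\eta)$ to make $\delta=d$. Since $R(Q_{d'})=O(\eta^2)$ and $s,t\ge1-\eta$, a small $\eta$ gives a feasible point with value below $\Lambda$.

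If $\min(k,l)=1$, then (\ref{hc}) says that passing to a marginal cannot increase relative entropy. Next take $Q(x,y)=Q_d(x,y)(1+\eta a\phi(x)+\eta b\phi(y))$, where $\phi$ has mean $0$ and variance $1$ on $\bA$. To second order in $\eta$, $R(Q)$ is a positive multiple of
\[
a^2+b^2+2\theta ab-(1-\tfrac1k)(a+\theta b)^2-(1-\tfrac1l)(b+\theta a)^2 .
\]
This form has determinant $(1-\theta^2)\big(1-(k-1)(l-1)\theta^2\big)/(kl)$. So it takes negative values when $(k-1)(l-1)\theta^2>1$.

Finally let $A=2$ and $k,l\ge2$. Bonami's inequality, in two-function form \cite[Chapter 10]{OD}, states that $\Ex_{Q_d}f_1(X)f_2(Y)\le\|f_1\|_{p_1}\|f_2\|_{p_2}$ for $p_1,p_2\in[1,2]$ with $\theta^2\le(p_1-1)(p_2-1)$. The norms refer to the uniform law. Take $p_1=k/(k-1)$ and $p_2=l/(l-1)$, and let $f_1^{p_1},f_2^{p_2}$ be the densities of the marginals of $Q$. Both norms are $1$, so (\ref{gibbs}) with $f=Q_df_1f_2$ gives (\ref{hc}). \qed

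\begin{Corollary}
Suppose $\beta>1$ and $\beta\Lambda<1$.\\
(a) For every $\alpha>0$, some admissible model has the same degree profile as the Hamming model and a rate strictly greater than (\ref{AR}).\\
(b) Fix a degree distribution $(p_k)$ with finite mean. Among profiles with $\sum_lJ(k,l)=kp_k$ for all $k$, the rate $c(J)$ attains its maximum. Every maximizer has $J(1,l)=0$ whenever $(l-1)\theta>1$.
\end{Corollary}

\head{Proof.} (a) In the Hamming model, a vertex has on average $\mu_N\to\infty$ similar vertices, and similar pairs are joined independently with probability $\alpha/\mu_N$. Given that two vertices are adjacent, the number of further vertices similar to either one is hypergeometric, and so is $(1+o(1))\mu_N$ in probability. The two degrees therefore converge to independent copies of $1+\mathrm{Poisson}(\alpha)$. By Scheff\'e's lemma the model has a profile, with total mass $\alpha$ and all entries positive. Now compare (\ref{AR}) with (\ref{cJ}), using Proposition~\ref{hyper}.

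(b) These profiles form a compact subset of $\ell^1$, on which $c$ is continuous. Moving the masses at $(1,l)$ and $(l,1)$ to $(1,1)$ and $(l,l)$ preserves the marginals. It changes $c$ by $\frac12J(1,l)\big(g(l,l)-(1-\beta\Lambda)\big)$, and the last factor is positive. \qed

\head{Remark.} By (b), a constraint stated only in terms of names changes the shape of the most random graph. Only $o(N)$ of its edges join leaves to vertices of high degree.

\subsection{Hamming similarity, bounded degrees}\label{sec:binary}

\head{Model.} $\GG_N$ is uniform on the admissible graphs of maximum degree at most $\Delta$. We do not assume $\beta\Lambda<1$.

\head{Entropy rate formula.} $c=\beta-1+\frac\Delta2\,g(\Delta,\Delta)^+$.

\head{Proof.} For the upper bound give all vertices type $\Delta$, and use Proposition~\ref{upper} and (\ref{planbound}). For the lower bound use the construction of Section~\ref{sec:profile}, with $J(\Delta,\Delta)=\Delta$ if $g(\Delta,\Delta)>0$ and with $J=0$ otherwise. \qed

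\smallskip
For $A=2$ we can be explicit. Let $Q^u$ put mass $(1-d\pm u)/2$ on $00$ and $11$, and mass $d/2$ on each of $01$ and $10$. Write $i(u)$ for its mutual information, and put $s(u)=\EE(\frac{1+u}2)$. If $(\Delta-1)(1-2d)\le1$ let $u_1=0$. Otherwise let $u_1$ be the unique root in $(0,1-d)$ of
\begin{equation}\label{root}
\artanh\frac u{1-d}=2\Big(1-\frac1\Delta\Big)\artanh u .
\end{equation}
Define $u_2\in(0,1)$ by $\beta s(u_2)=1$, and put $u_*=\min(u_1,u_2)$.

\head{Entropy rate formula for $A=2$.}
\begin{equation}\label{binary}
c=\max\Big\{\beta-1,\ \ \beta s(u_*)-1+\tfrac\Delta2\big(1-\beta i(u_*)\big)\Big\}.
\end{equation}
When the second entry is strictly larger, $\Names$ has entropy rate $\beta s(u_*)-1$.

\smallskip
The calculation is in the appendix.

\head{Remark.} The second entry has three phases. If $u_*=0$, the name set has the same rate as a uniform one and we recover (\ref{AR}) with $\alpha=\Delta$. This phase ends at the critical point of the Ising model on the $\Delta$-regular tree. If $0<u_1<u_2$, the names give up part of their entropy. If $u_1\ge u_2$, they give up all of it, and the whole rate comes from the edges. For example, $\Delta=4$, $d=0.1$, $\beta=1.5$ lies in the last phase, and there $c\approx1.27$ while (\ref{AR}) gives $0.91$.

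\section{The two general bounds}\label{sec:proofs}

In this section the similarity relation is arbitrary, logarithms are natural, and $N$ is large.

\subsection{Proof of Proposition \ref{upper}}

List the vertices in uniform random order, and let $\xi_r$ be the name and type of the $r$th. Put $h_j=\ent(\xi_{j+1}|\xi_1,\dots,\xi_j)$. By exchangeability,
\[
h_j-h_{j+1}=I(\xi_{j+1};\xi_{j+2}\,|\,\xi_1,\dots,\xi_j)\ge0 .
\]
Since $0\le h_j\le\log(\Delta M)$, we can fix $j\le N/\log N$ such that $U=(\xi_1,\dots,\xi_j)$ satisfies
\begin{equation}\label{pin}
I(\xi_{j+1};\xi_{j+2}\,|\,U)=O(N^{-1}\log^2N).
\end{equation}
Put $n=N-j$. Conditionally on $U$, let $\mu$ be the law of $\xi_{j+1}$, let $\nu$ be the law of $(\xi_{j+1},\xi_{j+2})$, and let
\[
p(z,z')=\Pr(\xi_{j+1}=z,\ \xi_{j+2}=z',\mbox{ and these vertices are adjacent}\,|\,U).
\]
Both $\nu$ and $p$ are symmetric. Call $(z,z')$ {\em free} if $p(z,z')\le\nu(z,z')/T$.

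\head{The plan.} Define a plan, depending on $U$, by
\[
e_{kl}\Pr(X_{kl}=x,Y_{kl}=y)=n(n-1)\,p\big((x,k),(y,l)\big)
\]
when this pair is free, and by $0$ otherwise. Averaging over $U$ gives $\Ex e_{kl}\le\Ex E_{kl}$. Given $U$ and $\xi_{j+1}=(x,k)$, the later $n-1$ vertices are exchangeable, and at most $k$ of them are adjacent to $x$. So $\sum_{z'}p((x,k),z')\le k\mu(x,k)/(n-1)$, and hence
\begin{equation}\label{dom}
\sum_l\frac{e_{kl}}k\Pr(X_{kl}=x)\le n\mu(x,k).
\end{equation}
Now $\sum_kn\mu(x,k)$ is the conditional probability that $x$ is one of the last $n$ names. Thus (\ref{dom}) gives $m\le n$ and both parts of (\ref{cap}).

\head{The names.} By (\ref{dom}), the name marginal of $\mu$ is a mixture of the laws of the $X_{kl}$, with weights $e_{kl}/(kn)$, and one further law. Therefore
\[
n\,\ent(\mu)\le\sum_{k,l}\frac{e_{kl}}k\ent(X_{kl})+(n-m)\log M+O(N)\le V+N\log N+O(N).
\]
The first bound of the proposition follows from this and
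\[
\ent(\Names)+\log N!\le\ent(\xi_1,\dots,\xi_N)\le j\log(\Delta M)+n\,\Ex\,\ent(\mu).
\]

\head{The edges.} Given the names, the types have entropy $O(N)$, and the edges meeting the first $j$ vertices have entropy at most $j\Delta\log N=O(N)$. For each other pair of vertices, we bound the entropy of its edge indicator by conditioning only on $U$ and on the two values of $\xi$. Since $\EE(a)\le a(1+\log\frac1a)$,
\begin{equation}\label{edges}
\ent(\GG|\Names)\le O(N)+\binom n2\Ex\sum_{z,z'}p\,\Big(1+\log\frac\nu p\Big).
\end{equation}
For a pair that is not free, $\log(\nu/p)\le\log T$. For a free pair, write $\mu\mu'=\mu(z)\mu(z')$ and $r=\nu/(\mu\mu')$, so that $\log(\nu/p)=\log(\mu\mu'/p)+\log r$. We claim that
\begin{equation}\label{key}
p\log r\le p+\frac{\mu\mu'}T\,(r\log r-r+1).
\end{equation}
The last factor is non-negative, so this is clear when $\log r\le1$. Otherwise multiply the inequality $p\le\mu\mu'r/T$ by $\log r-1$.

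Summed over all pairs and averaged over $U$, the quantity $\mu\mu'(r\log r-r+1)$ gives the mutual information in (\ref{pin}). So the last term of (\ref{key}) contributes $O(N)$ to (\ref{edges}). Also $\binom n2\sum p\le\Delta N/2$. We conclude that
\begin{equation}\label{free}
\ent(\GG|\Names)\le O(N\log T)+\binom n2\Ex\sum_{\rm free}p\log\frac{\mu\mu'}p .
\end{equation}

Fix $U$ and types $(k,l)$, and drop the subscripts on $X$ and $Y$. By (\ref{gibbs}), $\Ex\log\mu(X,k)\le-\ent(X)$ and $\Ex\log\mu(Y,l)\le-\ent(Y)$. So the free pairs of these types contribute to (\ref{free}) at most
\[
\frac{e_{kl}}2\Big(\log\frac{n(n-1)}{e_{kl}}-I(X;Y)\Big)\le\frac{e_{kl}}2\big(\log N-I(X;Y)\big)+N,
\]
where we used $a\log(N/a)\le N$. Summing over $(k,l)$ completes the proof. \qed

\subsection{Proof of Proposition \ref{lower}}

Independent edges would give Poisson degrees, and trimming these to size would lose a constant fraction of the edge entropy. So we propose about $T$ times too many edges and then thin them evenly.

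Consider names marked by a class $(k,l)$. For $z=(x,(k,l))$ and $z'=(y,(l,k))$ put
\[
\rho(z)=\frac{e_{kl}}k\Pr(X_{kl}=x),\qquad \pi(z,z')=e_{kl}\Pr(X_{kl}=x,Y_{kl}=y),
\]
and put $\pi=0$ for other pairs of classes. Then $\pi$ is symmetric and $\sum_{z'}\pi(z,z')=k\rho(z)$. The ratio $q=\pi(z,z')/(\rho(z)\rho(z'))$ equals $q_{kl}(x,y)$. The definitions give
\begin{equation}\label{values}
\sum\rho\log\frac1\rho+(N-m)\log\frac MN\ge V,\qquad
\frac12\sum\pi\log\frac1q\ge W-O(N).
\end{equation}
Both $\sum\rho\log\frac1\rho$ and $\sum\pi\log^+\frac1q$ are $O(N\log N)$. For the second, use $\log^+\frac1q\le\log N+\frac1{qN}$ and $\sum\rho\le N$.

Let $\eps=1/\log N$, and build the graph in four steps.
\begin{enumerate}
\item Independently for each name $x$, select it with class $(k,l)$ with probability $(1-\eps)\rho(x,(k,l))$, and otherwise do not select it. This is possible by (\ref{cap}). If more than $N$ names are selected, discard them all. Let $S$ be the resulting set of marked names.
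\item Give each vertex of class $(k,l)$ a set of $k$ slots. Propose each pair in $S$ having $q\le1/T$ independently with probability $Tq$, and attach it to a uniform slot at each end. If some slot receives more than $(1+\eps)T$ proposals, discard all proposals.
\item The proposals form a simple graph on the slots. Use Vizing's theorem to partition it into $\lfloor(1+\eps)T\rfloor+1$ matchings, some possibly empty. Keep one, chosen uniformly, as the edge set $F$.
\item Add a uniform set of $N-|S|$ unused names as isolated vertices.
\end{enumerate}
The result is admissible, and a vertex of class $(k,l)$ has degree at most $k$.

To see that discarding is rare, run the first two steps without it. The number of selected names is a sum of independent indicators with mean at most $(1-\eps)N$. Given that $z$ is selected, the number of proposals at one of its slots is a sum of independent indicators, one for each other name, with mean at most $T$. Conditioning on one selection, or on one proposal, alters at most two indicators in each sum. By Chernoff's bound, each limit is exceeded with conditional probability at most $\exp(-c_0\log^2N)$ for some $c_0>0$. There are only $O(M)$ possible slots. Hence
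\begin{equation}\label{marg}
\Pr(z\in S)=(1-O(\eps))\rho(z),\qquad
\Pr(\{z,z'\}\in F)=(1-O(\eps))\pi(z,z')\ \mbox{ if }q\le1/T .
\end{equation}

Each value of $S$ has probability at most $\prod_{z\in S}\rho(z)$. Given $S$, each value of $F$ has probability at most the product of $Tq$ over its edges. Taking logarithms and using (\ref{marg}),
\[
\ent(S)\ge(1-O(\eps))\sum\rho\log\frac1\rho,\qquad
\ent(F|S)\ge\frac{1-O(\eps)}2\sum\pi\log^+\frac1{Tq}.
\]
Step 4 adds entropy $\Ex\log\binom{M-|S|}{N-|S|}\ge(N-m)\log\frac MN$. Forgetting which vertices were selected, and with which classes, loses $O(N)$. Now (\ref{values}) gives the entropy bound.

Under (\ref{spread}), equation (\ref{marg}) shows that the mean number of edge-ends at vertices of class $(k,l)$ is $e_{kl}-o(N)$. The mean number of slots at those vertices is at most $e_{kl}$. So on average only $o(N)$ vertices have an empty slot, and $\Ex D_{kl}=e_{kl}+o(N)$. \qed

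\section{A regular model with long names}\label{sec:cliques}

Formula (\ref{cJ}) leaves out edges for which $g<0$. Here we look at a case where all edges must be present, however costly they are.

\head{Model.} Fix $\Delta\ge2$ and let $N$ run through multiples of $\Delta+1$. With Hamming similarity, $\GG_N$ is uniform on the admissible $\Delta$-regular graphs.

Give each element of $\bA^{\Delta+1}$ probability proportional to $\omega^{r}$, where $r$ is its number of unequal pairs of coordinates. By continuity we can choose $\omega\in(0,1)$ so that each pair is unequal with probability $d$. Let $h$ be the entropy of this law.

\head{Entropy rate formula.} There is a finite $\beta_0=\beta_0(A,d,\Delta)$ such that for $\beta>\beta_0$
\begin{equation}\label{crystal}
c=\frac{\beta h-1}{\Delta+1}.
\end{equation}
For these $\beta$, the fraction of vertices lying in copies of $K_{\Delta+1}$ tends to $1$ in probability.

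\smallskip
Let $w(a,a')$ equal $\kappa$ for equal letters and $\kappa\omega$ for unequal letters, with $\kappa$ chosen to make the mean of $w$ equal to $1$. This matrix is positive semidefinite. Let $Z(G)$ be the mean of $\prod_{\rm edges}w$ when the vertices of $G$ receive independent uniform letters, and put $\zeta=Z(K_{\Delta+1})$. We can write $w=1-\gamma+\gamma A1_{\{a=a'\}}$ with $0<\gamma<1$. Expanding the product shows that $\zeta$ is the mean of $A$ raised to the cycle rank of a $\gamma$-random subgraph. So $\zeta>1$.

\begin{Lemma}\label{stable}
If $G$ is $\Delta$-regular on $N$ vertices, of which $b$ lie in no $K_{\Delta+1}$, then $Z(G)\le\zeta^{N/(\Delta+1)-b/\Delta^6}$.
\end{Lemma}

\head{Proof.} We use \cite[Theorem 5.1]{SSSZ}, which applies to any graph and any non-negative positive semidefinite $w$. Suppose each vertex $v$ has a weight function $\lambda_v\ge0$ on letters, included as a factor in the definition of $Z$. The theorem bounds the weighted $Z$ by $\prod_vZ_v^{1/(\deg v+1)}$. Here $Z_v$ is the value for $K_{\deg v+1}$ with weight $\lambda_v$ at every vertex.

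Call an edge {\em loose} if its ends have at most $\Delta-2$ common neighbors. Each of the $b$ vertices lies on a loose edge. The {\em patch} of an edge consists of its ends and their neighbors. Take a maximal family of loose edges with disjoint patches. Each of the $b$ vertices is within distance $3$ of a chosen edge, so the family has at least $b/(2\Delta^3)$ members.

Fix the letters at the ends of the chosen edges, and apply the theorem to the rest of the graph. A vertex outside the patches contributes $\zeta^{1/(\Delta+1)}$. A vertex with one fixed neighbor contributes $\zeta^{1/\Delta}$, by symmetry among letters. A common neighbor of a chosen edge with letters $a,a'$ contributes $y(a,a')^{1/(\Delta-1)}$, for a function $y$ with $\Ex[wy]=\zeta$.

Now average over the fixed letters, separately for each chosen edge. If the edge has $r\le\Delta-2$ common neighbors, then Jensen's inequality and $\Ex w=1$ give $\Ex[wy^{r/(\Delta-1)}]\le\zeta^{r/(\Delta-1)}$. Its patch has $2\Delta-r$ vertices, and contributes at most $\zeta$ to the power
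\[
\frac r{\Delta-1}+\frac{2(\Delta-1-r)}\Delta
=\frac{2\Delta-r}{\Delta+1}-\frac{2(\Delta-1-r)}{\Delta^3-\Delta}
\le\frac{2\Delta-r}{\Delta+1}-\frac2{\Delta^3}.
\]
Multiplying the contributions proves the lemma. \qed

\head{Proof of the formula.} The law defining $h$ is $A^{-\Delta-1}\zeta^{-1}\prod w$, so
\begin{equation}\label{h}
\frac h{\Delta+1}=1+\frac{\log\zeta}{\Delta+1}-\frac\Delta2\log(\kappa\omega^d).
\end{equation}
Two names at Hamming distance $r\le dL$ satisfy $\omega^{r-dL}\ge1$. So a graph as in Lemma~\ref{stable} has at most
\[
\big(A^N(\kappa\omega^d)^{-\Delta N/2}Z(G)\big)^L\le\big(A^{hN/(\Delta+1)}\zeta^{-b/\Delta^6}\big)^L
\]
admissible namings. There are at most $2^NN^{(N-b)\Delta/(\Delta+1)+b\Delta/2}$ such graphs on $\{1,\dots,N\}$: choose the $b$ vertices, then the cliques, then the remaining edges. Divide by $N!$. With $c$ as in (\ref{crystal}), the number of admissible regular graphs having a given $b$ is at most
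\[
N^{cN-b(\beta\Delta^{-6}\log\zeta-\Delta/2)+o(N)} .
\]
Take $\beta_0=\max\{1,\Delta^7/(2\log\zeta)\}$. Both assertions will follow once we find $N^{cN-o(N)}$ admissible unions of cliques.

Typical sequences for slightly smaller values of $\omega$ supply at least $A^{(h-o(1))L}$ tuples of $\Delta+1$ pairwise similar names. By symmetry, a given name occurs in a fraction $(\Delta+1)A^{-L}=o(1/N)$ of all pairwise similar tuples. So we can choose $N/(\Delta+1)$ disjoint tuples in turn, with at least half of all tuples available each time. Dividing by the number of orderings of the tuples, and within the tuples, gives the required count. \qed

\head{Remark.} One cannot extend (\ref{cJ}) to this model by replacing $g^+$ with $g$. Indeed $\log(\kappa\omega^d)=\Ex_{Q_d}\log w\le\Lambda$ by (\ref{gibbs}). So for $\beta>\beta_0$, (\ref{h}) shows that (\ref{crystal}) exceeds $\beta-1+\frac\Delta2(1-\beta\Lambda)$. This last quantity is what the replacement would predict whenever (\ref{hc}) holds with $k=l=\Delta$.

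\section{Open problems}\label{sec:open}

We have found the maximal rate for the $\Delta$-regular profile when $g(\Delta,\Delta)>0$, and for $\Delta$-regular graphs when $\beta>\beta_0$. We do not know what happens in between. Is the rate always the larger of $\beta-1+\frac\Delta2g(\Delta,\Delta)$ and (\ref{crystal}), or can some third structure beat both?

The error term in (\ref{general}) comes from the cut-off $T$, in both directions. Can it be improved to $O(N)$? Finally, our argument gives no efficient code. It would be interesting to reach (\ref{binary}), on every admissible input, with a polynomial-time algorithm.

\section{Appendix}

\paragraph{Binary names: the optimization.}
We prove the assertions for $A=2$ in Section~\ref{sec:binary}. Put $u_0=\sqrt{1-2d}$, so that $Q^{u_0}$ is a product law. We claim that for $0\le u\le u_0$, every point of $\CC$ with $s+t=2s(u)$ has $i\ge i(u)$.

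This is trivial at $u=u_0$, and at $u=0$ it is (\ref{fano}). For $0<u<u_0$ write $Q^u(x,y)=w(x,y)f(x)f(y)$, where $w$ equals $1$ on the diagonal and $\omega=d/\sqrt{(1-d)^2-u^2}<1$ off it. Put $r=f(0)/f(1)>1$. The marginal $P$ of $Q^u$ has $P(0)/P(1)=r(r+\omega)/(1+\omega r)$. So $f$ is proportional to $P^a$ for some $a\in(\frac12,1)$.

For a law $P'$ on $\{0,1\}$, put $v=(P'(0)/P'(1))^a$ and
\[
F(P')=\sum_{x,y}w(x,y)P'(x)^aP'(y)^a=\frac{v^2+2\omega v+1}{(1+v^{1/a})^{2a}} .
\]
The derivative in $v$ has the sign of
\[
\log\frac{v+\omega}{1+\omega v}-\Big(\frac1a-1\Big)\log v .
\]
For $v\ge1$ this is a strictly concave function of $\log v$, and it vanishes at $v=1$ and $v=r$. Since $F$ is invariant under $v\mapsto1/v$, it is maximized at $P$.

Now let $Q$ have marginals $P_1,P_2$ and vector $(s,t,i,\delta)$. By (\ref{gibbs}) and the Cauchy--Schwarz inequality for the positive definite matrix $w$,
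\[
(1-a)(s+t)-i+\delta\log\omega\le\log\sum_{x,y}w(x,y)P_1(x)^aP_2(y)^a\le\log F(P),
\]
with equality at $Q^u$. The left side is linear, so the bound holds throughout $\CC$. The claim follows because $\delta\le d$ and $\log\omega<0$.

Writing $\sigma=(s+t)/2$, we have shown that $i+2(1-\sigma)/\Delta\ge\Psi(\sigma)$ on $\CC$. Here
\[
\Psi(s(u))=i(u)+\tfrac2\Delta(1-s(u))\quad\mbox{for }0\le u\le u_0,
\]
and $\Psi(\sigma)=2(1-\sigma)/\Delta$ for $\sigma\le s(u_0)$. The derivative of $\Psi(s(u))$ in $u$ is a positive multiple of the left side of (\ref{root}) minus the right side. The ratio $\artanh(\frac u{1-d})/\artanh u$ increases strictly from $1/(1-d)$, because the ratios of the power series coefficients increase. It equals $2$ at $u_0$. Hence $u_1$ is well defined and less than $u_0$, and $\Psi$ decreases strictly on $[0,s(u_1)]$ and increases strictly on $[s(u_1),1]$.

The unique minimizer of $\Psi$ on $[1/\beta,1]$ is therefore $s(u_*)$, and $Q^{u_*}$ attains the bound there. So $g(\Delta,\Delta)=1-\beta\Psi(s(u_*))$, which gives (\ref{binary}).

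\paragraph{Binary names: entropy of the name set.}
Suppose $g(\Delta,\Delta)>0$. Apply Proposition~\ref{upper} to the uniform model, with all types equal to $\Delta$. Every resulting plan has $V+W\le(c+o(1))N\log N$, while $\ent(\GG_N)=(c+o(1))N\log N$. It follows that $\ent(\Names)=\Ex V+o(N\log N)$, and that $(V+W)/(N\log N)\to c$ in probability. By (\ref{bracket}) and the bound on its bracket, this forces
\[
\frac mN\to1,\qquad \frac{I(X;Y)}L+\frac2\Delta\Big(1-\frac{\ent(X)}L\Big)\to\Psi(s(u_*))
\]
in probability. By Lemma~\ref{letter}(a), the second quantity is at least $\Psi(\sigma)+\frac2\Delta(\sigma-\ent(X)/L)$ for some $\sigma\ge\ent(X)/L\ge1/\beta-o(1)$. Since $\Psi$ is continuous and its minimizer on $[1/\beta,1]$ is unique, $\ent(X)/L\to s(u_*)$ in probability. Bounded convergence now gives $\Ex V/(N\log N)\to\beta s(u_*)-1$. \qed

\end{document}
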